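# Asymptotic optimality of the gradient and triple momentum methods among all methods in a fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $R$-factor of an optimization method is a limit over infinitely many iterations in a fixed dimension $n$. The exact lower bounds known for general methods expire after at most $n$ iterations, so they say nothing about it. We prove sharp bounds that hold at every iteration. On non-convex functions whose gradient lies in a sector of ratio $\kappa$, the best deterministic method improves on the factor $q=(\kappa-1)/(\kappa+1)$ of the gradient method, but the improvement equals $q^n$ up to polynomial factors. On smooth strongly convex functions, the factor $1-1/\sqrt\kappa$ of the triple momentum method is optimal up to a term that is exponentially small in $n/\sqrt\kappa$. As $n\to\infty$, both factors are also optimal among randomized methods.

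## I. Introduction

Suppose that the problem
$$
\min_{x\in\mathbf R^n}f(x)
$$
is solved by a method that examines $f$ at points $x_0,x_1,\dots$. Its asymptotic speed is measured by the $R$-factor $\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}$, where $x^*$ is the minimizer [1]. We ask how small this number can be when $f$ satisfies the following condition.

**Assumption 1.** The function $f$ is differentiable and has a minimizer $x^*$. For given $L>m>0$ and all $x$,
$$
\langle \nabla f(x)-m(x-x^*),\ \nabla f(x)-L(x-x^*)\rangle\le0. \tag{1}
$$

As in [2], this class is denoted $\mathcal F^1_{m,L}$. It contains non-convex functions. It also contains the class $\mathcal S^{1,1}_{m,L}$ of $m$-strongly convex functions with $L$-Lipschitz gradient [3]. Put
$$
\kappa=\frac Lm,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad r_{\rm TM}=1-\frac1{\sqrt\kappa}.
$$
The gradient method achieves the factor $q$ on $\mathcal F^1_{m,L}$. The triple momentum method (TMM) achieves $r_{\rm TM}$ on $\mathcal S^{1,1}_{m,L}$ [4]. Ugrinovskii, Petersen and Shames [2] tuned the heavy ball method to converge on all of $\mathcal F^1_{m,L}$, with a factor below $q$ when $f$ is also twice differentiable. This approach was developed further in [5], [6].

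The values $q$ and $r_{\rm TM}$ are commonly called the minimax rates of the two classes [6]. The known lower bounds, however, fall into three groups, and none of them determines the best $R$-factor in $\mathbf R^n$.

- *Exact bounds for a limited number of iterations.* The bound of Drori and Taylor [7] for $\mathcal S^{1,1}_{m,L}$ requires $n\ge2t+1$, and so do the recent bounds in [8], [9]. Guille-Escuret et al. [10] prove optimality of the gradient method on a related non-convex class for $t\le n-1$.
- *Bounds for linear methods with constant coefficients.* These hold as $t\to\infty$ [11]–[13]. The work [13] was motivated by the observation that bounds of the first kind do not survive this limit.
- *Bounds on the order of the complexity.* For convex problems in a fixed dimension these go back to Nemirovski and Yudin [14]; see [15] for a recent treatment of all dimensions. An unspecified constant in the iteration count determines the $R$-factor only up to an unspecified power.

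The restrictions matter. Conjugate gradients minimize a quadratic in $n$ steps, and cutting plane methods have $R$-factors independent of $\kappa$. A method that runs for much longer than $n$ steps might therefore be able to improve substantially on $q$ or $r_{\rm TM}$.

We show that it cannot. Let $r_n(\mathcal C)$ be the best worst-case $R$-factor on a class $\mathcal C$ in $\mathbf R^n$ among all deterministic methods. These may be nonlinear, have unlimited memory, and use function values and higher derivatives. Theorems 1–3 give
$$
0<q-r_n(\mathcal F^1_{m,L})\le\frac C\kappa\,q^n\quad(n\ge C\kappa),\qquad
\lim_{n\to\infty}\big(q-r_n(\mathcal F^1_{m,L})\big)^{1/n}=q,
$$
$$
0\le r_{\rm TM}-r_n(\mathcal S^{1,1}_{m,L})\le\frac C{\sqrt\kappa}\,r_{\rm TM}^{\,n/2}\quad(n\ge C\sqrt\kappa).
$$
In the long run, no method saves more than a fraction $Ce^{-2n/\kappa}$ of the iterations of the gradient method, or $Ce^{-n/(2\sqrt\kappa)}$ of those of TMM. The conditions on $n$ have the right order (Remark 3). Theorem 4 shows that randomization does not change the limits $q$ and $r_{\rm TM}$.

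The lower bounds use a resisting oracle [14] that reveals one direction per query. The main step is to reuse old directions indefinitely without contradicting old answers.

## II. Background

### A. The sector condition

When working with $\mathcal F^1_{m,L}$ we scale $f$ so that $L+m=2$. Then (1) becomes
$$
\|\nabla f(x)-(x-x^*)\|\le q\|x-x^*\|. \tag{2}
$$
Any $C^1$ function satisfying (2) increases along rays from $x^*$, so $x^*$ is its minimizer.

Throughout, $\underline\kappa>1$ is arbitrary but fixed, and $\kappa\ge\underline\kappa$. The letters $c,C,C_1,\dots$ denote positive constants depending only on $\underline\kappa$. Unnumbered constants may change from line to line.

### B. Methods and $R$-convergence

**Definition 1.** A *deterministic method* starts from a given $x_0$. It chooses $x_{t+1}$ as an arbitrary function of $m$, $L$, the points $x_0,\dots,x_t$, and the germs of $f$ at those points. For a class $\mathcal C$ of functions on $\mathbf R^n$,
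$$
r_n(\mathcal C)=\inf_{\text{methods}}\ \sup_{f\in\mathcal C,\ x_0}\ \limsup_{t\to\infty}\|x_t-x^*\|^{1/t}.
$$

The germ determines the value of $f$ and every derivative that exists at the point.

**Remark 1.** A method may report estimates that differ from its queries. It can query these estimates along a sparse set of times at no asymptotic cost. Our bounds control $\liminf\|x_t-x^*\|^{1/t}$, so they also apply to the $R$-factor of the estimates. ■

## III. Reusing directions in a fixed dimension

Let $\sigma$ be either $q$ or $r_{\rm TM}$, and let $H=\lceil(1-\sigma)^{-1}\rceil$. Thus $H$ has order $\kappa$ or $\sqrt\kappa$, respectively. For $\rho\in[\sigma^2,\sigma]$ put $R=(1-\rho^2)^{-1/2}$. Then
$$
c\le\rho^H\le e^{-1},\qquad H/8\le R^2\le(1-\rho)^{-1}\le H. \tag{3}
$$
For unit vectors $v_0,v_1,\dots$ in $\mathbf R^n$ define
$$
p_t=\sum_{j<t}\rho^jv_j,\qquad x^*=p_\infty,\qquad u_j(x)=\rho^j\langle v_j,x-p_j\rangle .
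$$
In infinite dimension the $v_j$ could be taken orthonormal. The next lemma provides a substitute. Its proof freezes constraints that are close to being violated, an idea from discrepancy theory [16].

**Lemma 1.** Let $k\ge2H$ be an integer. There is a rule assigning to $v_0,\dots,v_{i-1}$ a subspace $W_i$ of codimension at most $k+CH$ with the following property. If $v_i\in W_i$ for all $i$, then for all $t$:

(a) $v_i\perp v_j$ whenever $0<|i-j|\le k$.

(b) If all $|\theta_j|\le1$, then $\|\sum_{j\ge t}\theta_j\rho^jv_j\|\le R\rho^t/(1-\rho^k)\le2R\rho^t$.

(c) $|\langle v_t,x^*-p_{t+1}\rangle|\le C\rho^{t+k}$.

(d) If $h\le k$, $0\le\epsilon\le1$, and $u_j(x)\le\epsilon\rho^{2j}$ for $t\le j<t+h$, then $\|x-x^*\|\ge(1-\epsilon-3\rho^h)R\rho^t$.

*Proof:* Divide time into epochs of length $H$, and let $i_0$ be the start of the epoch containing $i$. Call an index $t<i-k$ *frozen* at time $i$ if
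$$
|\langle v_t,p_i-p_{i_0}\rangle|\ge\rho^{(t+k+i_0)/2}.
$$
Let $W_i$ be the orthogonal complement of the last $k$ directions and the frozen ones. This gives (a).

To count the frozen indices, consider for $l\ge0$ the group $i-k-(l+1)H\le t<i-k-lH$. Its directions are orthonormal, and its squared thresholds are at least $\rho^{2i_0+(1-l)H}$. Since $\|p_i-p_{i_0}\|^2\le H\rho^{2i_0}$, Bessel's inequality allows at most $H\rho^{(l-1)H}$ frozen indices in the group. By (3), these bounds sum to at most $CH$.

For (b), split the sum into blocks of $k$ consecutive terms and use (a) within each block.

For (c), fix $t$. Only indices $i>t+k$ contribute, and they lie in epochs with $i_0>t+k-H>t$. In such an epoch, $\langle v_t,p_i-p_{i_0}\rangle$ starts at zero. It changes only when $i>t+k$ and $t$ is not frozen, and then by at most $\rho^i\le\rho^{(t+k+i_0)/2}$. The epoch therefore contributes at most $2\rho^{(t+k+i_0)/2}$. The sum over epochs is at most $2\rho^{t+k-H/2}/(1-\rho^{H/2})\le C\rho^{t+k}$.

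For (d), we have $\langle v_j,p_{t+h}-x\rangle\ge(1-\epsilon)\rho^j$ for $t\le j<t+h$. Hence $\|x-p_{t+h}\|\ge(1-\epsilon)(1-\rho^h)R\rho^t$. Also $\|x^*-p_{t+h}\|\le2R\rho^{t+h}$ by (b). □

Both deterministic constructions will succeed if, for a certain constant $B$,
$$
(1-B\rho^k)(1-\rho^2)>1-\sigma^2. \tag{4}
$$
When $k\ge CH$ we have $2B\sigma^k\le\sigma^2$. Define $\rho$ by $1-\rho^2=(1+2B\sigma^k)(1-\sigma^2)$. Then $\rho\in[\sigma^2,\sigma)$, condition (4) holds, and
$$
\sigma-\rho\le C\sigma^k/H. \tag{5}
$$

## IV. The optimal $R$-factor for sector-bounded gradients

In this section $\sigma=q$.

### A. A function whose values hide the minimizer

Let $\psi:[0,\infty)\to[0,1]$ be smooth, with $\psi=1$ on $[0,1]$, $\psi=0$ on $[2,\infty)$, and $|\psi'|\le2$. For $K\ge4$ and directions as in Lemma 1, put
$$
\psi_j(x)=\psi\Big(\frac{\|x-p_j\|}{KR\rho^j}\Big),\qquad w_j=\psi_ju_j,\qquad
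F_t(x)=\tfrac12\|x\|^2-\sum_{j\le t}w_j(x).
$$
Since $|w_j|\le2KR\rho^{2j}$ and $\|\nabla w_j\|\le5\rho^j$, the limit $F=F_\infty$ is $C^1$. By Lemma 1(b),
$$
\|x-x^*\|\ge3KR\rho^j\quad\Longrightarrow\quad\psi_j=0\text{ near }x. \tag{6}
$$
Thus $F$ is $C^\infty$ away from $x^*$.

**Lemma 2.** For $0\le t\le\infty$ and all $x$,
$$
\|\nabla F_t(x)-(x-p_{t+1})\|\le\frac{20}K\|x-x^*\|.
$$

*Proof:* By continuity we may assume $d=\|x-x^*\|>0$. The vector to be estimated is
$$
\sum_{j\le t}(1-\psi_j)\rho^jv_j-\sum_{j\le t}u_j\nabla\psi_j .
$$
Let $j_0$ be the least $j\ge0$ with $R\rho^j\le2d/K$. Near $x$ we have $\psi_j=1$ for $j<j_0$. By (3) and (6), $\psi_j=0$ for $j\ge j_0+2H$.

The first sum therefore has norm at most $2R\rho^{j_0}\le4d/K$. In the second sum only $j_0\le j<j_0+2H$ occur, and for these indices $u_j=\rho^j\langle v_j,x-p_{j_0}\rangle$. Its norm is at most
$$
\frac2{KR}\sum_j|\langle v_j,x-p_{j_0}\rangle|\le\frac{2\sqrt{2H}}{KR}\|x-p_{j_0}\|\le\frac{16d}K .\qquad\square
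$$

### B. The lower bound

**Theorem 1.** If $n\ge C\kappa$, there is $\rho\ge q-Cq^n/\kappa$ with the following property. For every deterministic method and every $x_0$, there is $f\in\mathcal F^1_{m,L}$ with $x^*\ne x_0$ such that
$$
\|x_t-x^*\|\ge\tfrac14\rho^t\|x_0-x^*\|\qquad\text{for all }t\ge0 .
$$
The function $f$ is $C^1$ everywhere and $C^\infty$ away from $x^*$.

*Proof:* Translate so that $x_0=0$. Put $K=20/q^2$ and $h=\lceil H\log(6K)\rceil$, so that $\rho^h\le1/(6K)$ for every $\rho\le q$.

Take $k=n-\lceil C_0H\rceil$, with $C_0$ large enough that $\dim W_i>h$. The hypothesis on $n$ makes $k$ as large a multiple of $H$ as needed. Choose $\rho$ as in (4) and (5), with $B$ the constant $C_1$ in (8) below. Since $q^k\le Cq^n$, we have $\rho\ge q-Cq^n/\kappa$.

*Step 1: directions.* On receiving $x_t$, choose a unit vector $v_t\in W_t$ orthogonal to $x_i-p_t$ for all $t-h<i\le t$. Then $u_j(x_t)=0$ for $t\le j<t+h$. Lemma 1(d) gives
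$$
d_t:=\|x_t-x^*\|\ge R\rho^t/2. \tag{7}
$$
Since $d_0\le2R$, this is the required inequality.

By (6) and (7), $w_j(x_t)=0$ also for $j\ge t+h$. Hence $F(x_t)=F_{t-1}(x_t)$, and this value is known at time $t$. It remains to give answers that are consistent with a single function in the class.

*Step 2: gradients.* Let $\xi_t=p_t+R^2\rho^tv_t$. Expanding the square and using Lemma 1(b),(c),
$$
\|x^*-\xi_t\|^2\le(R^4-R^2+C_1R^2\rho^k)\rho^{2t}=\tilde q^{\,2}R^4\rho^{2t}, \tag{8}
$$
where $\tilde q^{\,2}=1-(1-C_1\rho^k)(1-\rho^2)$. By (4), $\rho\le\tilde q<q$. Moreover $\|x_t-\xi_t\|\ge R^2\rho^t$, because $v_t\perp x_t-p_t$.

Put $g_t=(1-\tilde q^{\,2})(x_t-\xi_t)$. Direct expansion gives
$$
\|g_t-(x_t-x^*)\|^2-\tilde q^{\,2}d_t^2=(1-\tilde q^{\,2})\big(\|x^*-\xi_t\|^2-\tilde q^{\,2}\|x_t-\xi_t\|^2\big)\le0. \tag{9}
$$
So $g_t$ is an admissible gradient at $x_t$, whichever directions are chosen later.

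*Step 3: the function.* We insert these gradients by local modifications, as is done for finitely many points in [10]. Let $\epsilon=(q-\tilde q)/10$ and $f_{-1}=F$.

Call $x_t$ *far* if $\|x_t-p_t\|>3KR\rho^t$. If $x_t$ is far or repeats an earlier query, set $f_t=f_{t-1}$. Otherwise set
$$
f_t=(1-\beta_t)f_{t-1}+\beta_ta_t,\qquad a_t(x)=f_{t-1}(x_t)+\langle g_t,x-x_t\rangle .
$$
Here $\beta_t:\mathbf R^n\to[0,1]$ is smooth and has three properties:

- It equals one near $x_t$.
- It is supported in a closed ball $D_t$ about $x_t$ that has radius at most $\epsilon R\rho^t/2$ and contains no earlier query.
- It satisfies $\|x-x_t\|\,\|\nabla\beta_t(x)\|\le\epsilon2^{-t}$.

A slowly varying function of $\log\|x-x_t\|$ has these properties.

We claim that $f_t$ satisfies (2) with $q$ replaced by
$$
q_t=\tilde q+3\epsilon+3\epsilon\sum_{i=0}^t2^{-i}<q .
$$
For $t=-1$ this follows from Lemma 2, since $20/K=q^2\le\tilde q$. For the induction step, let $x\in D_t$. By (7), $\|x-x_t\|\le\epsilon d_t$, so (9) gives
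$$
\|g_t-(x-x^*)\|\le(\tilde q+\epsilon)d_t\le(\tilde q+3\epsilon)\|x-x^*\| .
$$
Consequently $\|g_t-\nabla f_{t-1}\|\le2(1+\epsilon)d_t$ on $D_t$. Integrating from $x_t$ gives $|a_t-f_{t-1}|\le3\|x-x^*\|\,\|x-x_t\|$ there. The claim now follows from
$$
\nabla f_t=(1-\beta_t)\nabla f_{t-1}+\beta_tg_t+(a_t-f_{t-1})\nabla\beta_t .
$$

The ball $D_t$ lies within $4KR\rho^t$ of $x^*$. Hence $f_t-f_{t-1}$ is summable in the $C^1$ norm, and the balls are locally finite away from $x^*$. The limit $f$ satisfies (2) and has the stated smoothness.

*Step 4: the answers.* Later balls avoid $x_t$, so $f=f_t$ near $x_t$. We check that this germ is known at time $t$.

A repeated query has the germ already given. At a new query that is not far, the germ is $a_t$. Its constant term $f_{t-1}(x_t)$ is computed from $F(x_t)=F_{t-1}(x_t)$ and the earlier $a_i,\beta_i$. At a new far query, Lemma 1(b) shows that all $w_j$ with $j\ge t$ vanish on a common neighbourhood of $x_t$. The germ is then computed from $F_{t-1}$ and the earlier $a_i,\beta_i$.

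Thus $x_0,x_1,\dots$ is the run of the method on $f$. □

### C. A method with a matching gain

In the worst case for the gradient method, its steps must be mutually orthogonal. This cannot continue for $n+1$ steps. The following method detects the failure and converts it into a smaller enclosing ball, in the spirit of geometric descent [17].

**Theorem 2.** Let $\mu=(1-q^2)/(2n+2)$ and $\nu=\min\{q^{n+1},\mu/8\}$. For every $n\ge1$,
$$
r_n(\mathcal F^1_{m,L})\le q\Big(1-\frac{\mu\nu}{4n+4}\Big).
$$
Consequently, for each $\kappa$ and all sufficiently large $n$,
$$
\frac{c\,q^n}{\kappa n^2}\le q-r_n(\mathcal F^1_{m,L})\le\frac{Cq^n}\kappa .
$$

*Proof:* The method works in cycles. Each cycle starts with a ball known to contain $x^*$. The first ball has centre $x_0$ and radius $\|\nabla f(x_0)\|/m$.

Rescale so that the current ball has centre $y_0$ and radius one, and run $y_{j+1}=y_j-\nabla f(y_j)$. For $i\le j$ let
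$$
\Delta_{ij}=\|y_j-y_i\|^2-(q^{2i}-q^{2j}).
$$
Stop at the first $j$ for which some $i<j$ has $|\Delta_{ij}|\ge\mu q^{i+j}$.

This happens with $j\le n+1$. Indeed, the steps $s_i=y_{i+1}-y_i$ satisfy
$$
\|s_i\|^2=(1-q^2)q^{2i}+\Delta_{i,i+1},\qquad
2\langle s_i,s_j\rangle=\Delta_{i,j+1}+\Delta_{i+1,j}-\Delta_{ij}-\Delta_{i+1,j+1}\quad(i<j).
$$
If the method had not stopped, the Gram matrix of the vectors $q^{-i}s_i$, $0\le i\le n$, would have diagonal entries at least $(2n+1)\mu$. Its other entries would have modulus at most $2\mu$. It would be strictly diagonally dominant, giving $n+1$ independent vectors in $\mathbf R^n$.

Let $i<j$ be the pair found, and put $\Phi_l=\|y_l-x^*\|^2-q^{2l}$. By (2), $\Phi_j\le q^{2(j-i)}\Phi_i\le0$. Set
$$
\theta=\nu q^{j-i}\operatorname{sign}\Delta_{ij},\qquad y=(1-\theta)y_j+\theta y_i .
$$
Since $|\theta|\le q^{2(j-i)}$, we have $(1-\theta)\Phi_j+\theta\Phi_i\le0$. Completing the square and using $\|y_j-y_i\|\le2q^i$ gives
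$$
\|y-x^*\|^2\le q^{2j}-\theta\Delta_{ij}+\theta^2\|y_j-y_i\|^2\le q^{2j}(1-\mu\nu+4\nu^2)\le q^{2j}(1-\mu\nu/2).
$$
This defines the next ball. The cycle has used $j\le n+1$ gradients, so the $R$-factor is at most $q(1-\mu\nu/2)^{1/(2n+2)}$. This proves the first claim.

For large $n$ we have $\nu=q^{n+1}$, and the second claim follows with Theorem 1. □

**Remark 2.** The improvements over $q$ in [2], [5] rest on twice differentiability at the single point $x^*$. By Theorem 1, smoothness everywhere else does not allow a dimension-independent improvement, whatever the method. ■

## V. Asymptotic optimality of TMM

**Theorem 3.** If $n\ge C\sqrt\kappa$, there is $\rho\ge r_{\rm TM}-Cr_{\rm TM}^{\,n/2}/\sqrt\kappa$ with the following property. For every deterministic method and every $x_0$, there is $f\in\mathcal S^{1,1}_{m,L}$ with $x^*\ne x_0$ such that
$$
\|x_t-x^*\|\ge\tfrac14\rho^{t+1}\|x_0-x^*\|\qquad\text{for all }t\ge0 .
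$$

Convexity rules out the local modifications of Section IV. We use a smoothed maximum instead, as in [7], [18]. Each piece carries an additional conical term, which protects its answers when directions are reused.

### A. The hard function

Let $\sigma=r_{\rm TM}$ and $b=\sqrt\kappa$. Then $R^2\le b\le H$ and $1-\sigma^2=(2b-1)/b^2$. Take directions as in Lemma 1. For a parameter $A>0$ put
$$
\delta=100(1+bA/R)\rho^k,\qquad\eta=\Big(\frac\delta{40H^2}\Big)^2,\qquad
N_t(z)=\big(\|z-p_t\|^2+R^2\rho^{2t}\big)^{1/2}.
$$
Direct expansion and Lemma 1(b) give
$$
\tfrac12N_{t+1}^2=\tfrac12N_t^2-u_t,\qquad|N_i-N_j|\le3R\rho^{\min(i,j)}. \tag{10}
$$
Define the 1-strongly convex functions
$$
\ell_t=\tfrac12N_t^2+\delta R\rho^tN_t-bu_t+\omega\rho^{2t},\qquad G_t=\max_{j\le t}\ell_j,\qquad G=\sup_j\ell_j .
$$
Lemma 1(b),(c) and $\rho^k\le\delta$ give $\ell_t(x^*)\le(R^2-b+\omega+C_2b\delta)\rho^{2t}$. We choose
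$$
\omega=b-R^2-C_2b\delta,
$$
so that $\ell_t(x^*)\le0$ for all $t$. Since $\ell_t(z)\to\frac12\|z-x^*\|^2$, the function $G$ is finite and has minimizer $x^*$.

Let
$$
f(x)=\frac L{\kappa-1}\min_z\Big\{G(z)+\frac{\kappa-1}2\|z-x\|^2\Big\}. \tag{11}
$$
The minimum is a Moreau envelope of $G$. It is $(1-1/\kappa)$-strongly convex and has a $(\kappa-1)$-Lipschitz gradient. Hence $f\in\mathcal S^{1,1}_{m,L}$, with minimizer $x^*$.

Let $f^{(t)}$ be defined by (11) with $G_t$ in place of $G$. For a given $x$, let $z$ be the minimizing point in that formula. Let $z^0$ be the minimizing point when, in addition, $\ell_t$ is replaced by $\ell_t+bu_t$. Then $f^{(t)}$ and $z$ depend only on the directions $v_0,\dots,v_t$, and $z^0$ depends only on $v_0,\dots,v_{t-1}$.

**Lemma 3.** There is a constant $C_3$ with the following property. Suppose that
$$
(1-C_3\delta)(1-\rho^2)>1-\sigma^2, \tag{12}
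$$
and that $x$ and $t$ satisfy

(i) $|\langle v_t,z^0-p_t\rangle|\le\eta\|z^0-p_t\|$;

(ii) $|\langle v_i,z-p_i\rangle|\le\eta\|z-p_i\|$ for $t<i\le t+k$;

(iii) $|\langle v_i,z-p_i\rangle|\le A\rho^{t+k-i}\|z-p_i\|$ for $i>t+k$.

Then $f=f^{(t)}$ near $x$, and $\|x-x^*\|\ge R\rho^{t+1}/2$.

*Proof:* Take $C_3\ge C_2+6/\sigma^4$. Then (12) implies $\delta\le\rho^2/6$. Multiplying (12) by $b(1+\delta)$ and subtracting one gives
$$
\omega(1-\rho^2)>(b-1+\delta)/b. \tag{13}
$$

Measure lengths in units of $\rho^t$ and function values in units of $\rho^{2t}$. Write
$$
N=N_t(z),\qquad s_j=u_{t+j}(z),\qquad S_j=\sum_{0<i<j}s_i .
$$
Note that $N\ge R\ge1$ and $\|z-p_i\|\le3N$ for $i\ge t$.

We first bound $s_0$. The objectives minimized by $z$ and $z^0$ are $b^2$-strongly convex, and they differ pointwise by at most $b|u_t|$. Put $D=\|z-z^0\|$. Adding the two strong convexity inequalities and using (i),
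$$
bD^2\le|u_t(z)|+|u_t(z^0)|\le D+2\eta(N+D).
$$
Hence $D\le1/b+4\sqrt\eta N$, and
$$
|s_0|\le D+\eta(N+D)\le1/b+10\sqrt\eta N. \tag{14}
$$

Next we show that, for every $j\ge1$,
$$
10b\sqrt\eta N+2|S_j|+b|s_j|\le\delta R(1-\rho^j)N. \tag{15}
$$
By (ii), $|s_i|\le3\eta\rho^iN$ for $1\le i\le k$. These indices and the first term of (15) together contribute at most $19H\sqrt\eta N\le\frac12\delta R(1-\rho)N$.

If $j>k$, then (iii) gives $|s_j|\le3A\rho^kN$, and (10) gives
$$
|S_j-S_{k+1}|=\tfrac12\big|N_{t+j}^2(z)-N_{t+k+1}^2(z)\big|\le12R\rho^kN .
$$
The additional contribution is at most $(24R+3bA)\rho^kN\le\frac14\delta RN$. Since $\rho^j\le1/2$ in this case, (15) follows.

By (10) and concavity of the square root, $N_{t+j}(z)\le N+|s_0+S_j|/R$. Therefore
$$
\begin{aligned}
\ell_{t+j}(z)-\ell_t(z)
&=(b-1)s_0-S_j-bs_j+\delta R\big(\rho^jN_{t+j}(z)-N\big)-\omega(1-\rho^{2j})\\
&\le(b-1+\delta)|s_0|+2|S_j|+b|s_j|-\delta R(1-\rho^j)N-\omega(1-\rho^2)\\
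&\le(b-1+\delta)/b-\omega(1-\rho^2).
\end{aligned}
$$
The last step uses (14) and (15). By (13), the bound is negative, and it does not depend on $j$.

The function $\sup_{i>t}\ell_i$ is finite and convex, hence continuous. It follows that $G=G_t$ near $z$. The point $z$ depends continuously on $x$, and $G\ge G_t$ everywhere. Thus $f=f^{(t)}$ near $x$, and $z$ is also the minimizing point in (11).

Finally, the proximal map of $G$ is nonexpansive and fixes $x^*$, so $\|x-x^*\|\ge\|z-x^*\|$. Put $N'=N_{t+1}(z)$. Then $R\le N'/\rho$ and $N\le4N'/\rho$. By (10) and (15),
$$
\|z-x^*\|^2=N'^2-2S_\infty\ge N'^2-\delta RN\ge(1-4\delta/\rho^2)N'^2\ge R^2\rho^2/4 .\qquad\square
$$

### B. Choice of the directions

Condition (iii) involves all old queries. We meet it by an argument of Gluskin [19] based on Šidák's inequality [20]. That inequality states that centred jointly Gaussian variables satisfy
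$$
\Pr(|X_l|\le a_l\text{ for all }l)\ge\prod_l\Pr(|X_l|\le a_l).
$$

**Lemma 4.** Given vectors $y_1,y_2,\dots$, every subspace of dimension $H$ contains a unit vector $v$ with $|\langle v,y_l\rangle|\le21H^{-1/2}\rho^{-l}\|y_l\|$ for all $l$.

*Proof:* Let $g$ be a standard Gaussian vector in the subspace. Since $\rho^{-2l}\ge1+2l/H$, the inequality $|\langle g,y_l\rangle|\le\rho^{-l}\|y_l\|$ fails with probability at most $e^{-1/2-l/H}$. All these inequalities therefore hold with probability at least $\prod_l(1-e^{-1/2-l/H})\ge e^{-2H}$.

The Chernoff bound gives $\Pr(\|g\|\le e^{-3}\sqrt H)\le e^{-5H/2}$. So some $g$ satisfies all the inequalities and has $\|g\|>e^{-3}\sqrt H$. Take $v=g/\|g\|$. □

*Proof of Theorem 3:* Translate so that $x_0=0$. Take $A=21/\sqrt H$, so that $\delta\le C\rho^k$ by (3). Then (12) follows from (4) with a suitable constant $B$.

Take $k=\lfloor(n-C_4H)/2\rfloor$, with $C_4$ large enough that $\dim W_i\ge k+1+H$. Choose $\rho$ as in (4) and (5). Since $\sigma^k\le C\sigma^{n/2}$, it obeys the stated bound.

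Write $z_t,z_t^0$ for the points associated with the query $x_t$ and the index $t$. When $x_i$ is received, $p_i$, $z_i^0$ and $z_0,\dots,z_{i-1}$ are known. Within $W_i$, impose orthogonality to $z_i^0-p_i$ and to $z_t-p_i$ for $i-k\le t<i$. At least $H$ dimensions remain. Choose $v_i$ there by Lemma 4, with $y_l=z_{i-k-l}-p_i$ for $1\le l\le i-k$. Answer with the germ of $f^{(i)}$ at $x_i$.

Conditions (i)–(iii) then hold for every query. By Lemma 3, all answers are germs of $f$, and $\|x_t-x^*\|\ge R\rho^{t+1}/2$. It remains to use $\|x_0-x^*\|\le2R$. □

**Remark 3.** The conditions $n\ge C\kappa$ and $n\ge C\sqrt\kappa$ have the right order, as the classical centre of gravity method [14] shows. By (2), the cut with normal $\nabla f(x)$ through $x$ retains the ball of radius $\sqrt{1-q^2}\,\|x-x^*\|$ about $x^*$. A cut through the centre of gravity of a convex body retains at most $1-1/e$ of its volume [21].

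Restart the method after long cycles, from the query with the smallest gradient. This gives $r_n\le(1-1/e)^{1/n}$ for both classes. Thus $1-r_n$ is much larger than $1-\sigma$ when $n$ is much smaller than $H$. ■

## VI. Randomized methods

A *randomized method* chooses its queries as Borel functions of a random seed and of the values and gradients observed so far. The function $f$ must now be fixed before the queries are known, so the modifications used in Theorem 1 are unavailable. We use random directions and dead zones instead, following the general scheme of [22], [23].

**Theorem 4.** Let $(\mathcal C,\sigma)$ be $(\mathcal F^1_{m,L},q)$ or $(\mathcal S^{1,1}_{m,L},r_{\rm TM})$, and let $r<\sigma$. There is $n_0=n_0(\kappa,r)$ such that the following holds for $n\ge n_0$. For every randomized method and every $x_0$, there is $f\in\mathcal C$ with
$$
\liminf_{t\to\infty}\|x_t-x^*\|^{1/t}\ge r\qquad\text{almost surely.}
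$$

*Proof:* Fix $\rho\in[\sigma^2,\sigma)$ with $\rho>r$. We first find $k$ and $\eta>0$, independent of $n$, such that every sequence of directions from Lemma 1 defines a function $f\in\mathcal C$ with minimizer $x^*$ and the following property.

**(P)** For all $x$ and $t$ there are test vectors $y_t,\dots,y_{t+k}$, where $y_i$ is determined by $x,t,v_0,\dots,v_{i-1}$. Suppose that $|\langle v_i,y_i\rangle|\le\eta\|y_i\|$ for all these $i$. Then $\|x-x^*\|\ge\rho^{t+1}/2$, and $f$ agrees near $x$ with a function $f^{(t)}$ determined by $v_0,\dots,v_t$.

*Step 1: the convex class.* Use (11) with $A=1$, so that condition (iii) of Lemma 3 is automatic. Take $k$ large enough for (12). Then Lemma 3 gives (P).

*Step 2: the sector class.* Choose $\epsilon\in(0,1/12]$ with
$$
\frac\rho{(1-\epsilon)(1-6\epsilon)}+2\epsilon\le q .
$$
Next choose $h$ with $\rho^h\le\epsilon$, and $K\ge\max\{3\rho^{-h},20/\epsilon\}$. Then choose $k\ge\max\{h,2H\}$ with $\rho^k\le1/(6K)$. Let $w_j$ and $F_t$ be as in Section IV-A, and write $d=\|x-x^*\|$. We have
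$$
|w_j(x)|\le3\epsilon\rho^{2j}\ \text{ for }t\le j<t+h\quad\Longrightarrow\quad d\ge(1-6\epsilon)R\rho^t\ge R\rho^t/2. \tag{16}
$$
Indeed, if $d\le R\rho^t$, then $\psi_j(x)=1$ for these $j$ and Lemma 1(d) applies.

Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $s|\chi'(s)|\le\epsilon/(180HKR)$. Require $\chi=0$ on $[\epsilon,\infty)$ and $\chi=1$ on $[0,\gamma]$, for a sufficiently small $\gamma\in(0,\epsilon)$. Let $\zeta\ge0$ be smooth, with $\zeta=0$ on $[-\gamma,\gamma]$, $\zeta(s)\ge|s|-2\gamma$, and $|\zeta'|\le1$. For $x\ne x^*$ define the locally finite sums
$$
M_t=\sum_{j\ge t}\zeta(w_j/\rho^{2j}),\qquad\Gamma_t=\chi(M_t),\qquad f=F+\sum_{t\ge0}\Gamma_tw_{t+1}.
$$
The numbers $\Gamma_t$ increase to one. With $\Gamma_{-1}=0$, summation by parts gives
$$
\nabla f=\sum_t(\Gamma_t-\Gamma_{t-1})\nabla F_t+\sum_tw_{t+1}\chi'(M_t)\nabla M_t. \tag{17}
$$
Only indices with $M_t\le\epsilon$ contribute, and (16) applies to them. For these indices, Lemmas 1(b) and 2 give
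$$
\|\nabla F_t-(x-x^*)\|\le\epsilon d+\frac{R\rho^{t+1}}{1-\epsilon}\le(q-\epsilon)d .
$$
The first sum in (17) is a convex combination of these gradients, so it obeys the same bound.

In the second sum only indices with $M_t\ge\gamma$ occur, so $|w_{t+1}|\le3M_t\rho^{2t}$. By (6),
$$
\|\nabla M_t\|\le\sum_{j:\,3KR\rho^j>d}5\rho^{-j}\le15HKR/d .
$$
By (16), the sum of $\rho^{2t}$ over contributing indices is at most $4d^2$. The second sum therefore has norm at most $\epsilon d$, and (2) holds. Also $f-F=O(d^2)$, so $f$ extends to a $C^1$ function at $x^*$.

To verify (P), take $y_i=x-p_i$ and $\eta=\gamma/(4KR)$. The tests give $|w_j(x)|\le\gamma\rho^{2j}/2$ for $t\le j\le t+k$. By (16), $d\ge R\rho^t/2$. By (6), all $w_j$ with $j>t+k$ vanish near $x$.

Hence $M_t=0$ near $x$, and there $f=F_t+\sum_{i<t}\chi(M_i-M_t)w_{i+1}$. This expression involves only $v_0,\dots,v_t$.

*Step 3: an infinite run.* Fix the seed. Draw each $v_i$ uniformly from the unit sphere of $W_i$, and maintain a list of queries and answers. At stage $i$:

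1. Append the query that the method makes after the current list, and label it $i$.
2. Draw $v_i$ and answer this query using $f^{(i)}$.
3. For each entry with label in $[i-k,i]$, perform its test in (P) that involves $v_i$. If any test fails, delete all entries with labels in $[i-k,i]$.

Deletions remove a final segment of the list, and an entry that is never deleted has passed all its tests. By (P) and induction, the surviving entries are the actual run of the method on $f$.

The test vectors at stage $i$ are determined before $v_i$ is drawn. By Chebyshev's inequality, the conditional probability that the stage fails is at most
$$
\alpha_n=\frac{k+1}{\eta^2(n-k-CH)} .
$$
By the strong law for bounded martingale differences, the failed stages almost surely have upper density at most $\alpha_n$. The surviving labels then have lower density at least $1-(k+1)\alpha_n$.

For large $n$, the label of $x_t$ is therefore at most $(1+o(1))\,t/(1-(k+1)\alpha_n)$. Property (P) gives
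$$
\liminf_{t\to\infty}\|x_t-x^*\|^{1/t}\ge\rho^{1/(1-(k+1)\alpha_n)}\ge r .
$$
The distribution of $f$ does not depend on the seed. Fubini's theorem yields a single $f$ for which the bound holds for almost every seed. □

## VII. Conclusions and Future Work

Once the dimension exceeds a constant multiple of $\kappa$, no deterministic method has an $R$-factor on $\mathcal F^1_{m,L}$ appreciably smaller than that of the gradient method. The possible gain is positive, and for large $n$ we have determined it within a factor of order $n^2$. TMM is optimal on $\mathcal S^{1,1}_{m,L}$ up to an exponentially small term once the dimension exceeds a constant multiple of $\sqrt\kappa$.

Two questions remain open. For strongly convex functions we have no method that matches the error term $r_{\rm TM}^{\,n/2}$, so its exponent may not be sharp. For randomized methods, Theorem 4 identifies the limit as $n\to\infty$ but does not determine how quickly it is approached.
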